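# Non-crossing committees of interacting minds cannot reach square-root performance

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ equally skilled observers vote all at once in a two-choice discrimination task, the slope of their psychometric function grows like $\sqrt n$. The hierarchies of three-person votes studied by Migdał et al. (2012) reach $n^{0.37}$. We ask whether overlapping committees can close this gap. Participants with independent Gaussian percepts sit in a row, and committees of two or three neighbours apply monotone rules according to a fixed plan. There may be any number of committees, and a verdict may be reused any number of times, provided that lines of communication do not cross. We prove that every such scheme has slope $O(n^\alpha)$, for an absolute constant $\alpha<1/2$. For unequal skills the bound is multiplied by a power mean of the individual slopes. In particular, planar AND/OR circuits of any size, with inputs and output on the outer face, have total influence $O(n^\alpha)$ and polynomially small correlation with majority.

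## 1. Introduction

A large group can seldom discuss a question all at once. People talk to their neighbours and pass the conclusions on. How much of the group's knowledge survives this process?

Migdał et al. (2012) made the question quantitative by extending the dyad models of Bahrami et al. (2010) to $n$ participants. A simultaneous vote multiplies the individual slope by about $0.8\sqrt n$. For votes in trios, the multiplier is of order $n^{0.37}$ in their Shallow hierarchy, of order $n^{0.25}$ in their Random hierarchy, and bounded in their Deep hierarchy. All three are trees, so each verdict is heard only once. One might hope to recover the loss by letting committees overlap and reconsider.

Trees have been studied extensively. For AND/OR trees, the amplification exponent $\log_2(\sqrt5-1)\approx0.306$ of Valiant (1984) is optimal (Boppana, 1989). Kanoria and Montanari (2011) and Jain et al. (2019) proved losses of information on trees with finite message alphabets. These arguments rely on a subtree reaching the rest of the group through one short message. With overlapping committees, a set of neighbours can exchange arbitrarily many messages with the others.

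Overlapping committees without crossings form a monotone planar circuit. McColl (1985) showed that such circuits cannot compute the majority of five or more votes exactly. Beynon and Buckle (1987) gave a criterion for exact computability. This leaves room for a circuit that performs almost as well as majority. To our knowledge, the best general bound on the slope has been $O(\sqrt n)$, which holds for every decision rule.

We show that a fixed power of $n$ is always lost. Two earlier ideas enter the proof. Following intervals of equal values through a planar circuit goes back to Goldschlager (1980). Tracking two moments of a score, and contrasting a Gaussian limit with a finite alphabet, is the method of Jain et al. (2019). The new step is to find, at every scale of an arbitrary non-crossing scheme, participants whose contribution is reduced to four bits with probability bounded away from zero.

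Section 2 recalls the model of discrimination. Section 3 defines the schemes, states the theorem and gives an equivalent model. Section 4 proves the theorem. Section 5 compares the schemes and draws consequences, and Section 6 concludes.

## 2. Model of discrimination

Given a stimulus $c$, participant $i$ perceives
$$x_i=c+b_i+\sigma_i\nu_i,$$
where the $\nu_i$ are independent standard normal variables. The biases $b_i$ are arbitrary, and the individual slope is $s_i=1/(\sqrt{2\pi}\sigma_i)$.

Let $f\in\{0,1\}$ be the group's answer and let $P(c)=\Pr(f=1)$. We measure performance by $s_{group}=\sup_c|P'(c)|$. Differentiating the Gaussian density gives
$$P'(c)=\sqrt{2\pi}\sum_i s_iu_i,\qquad u_i=\mathbb E[f\nu_i].\tag{1}$$
Bessel's inequality bounds $\sum u_i^2$, which yields the square-root law. Our aim is to bound $\sum|u_i|^q$ for some $q<2$.

## 3. Models of voting in a row

### 3.1. Non-crossing Committees

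**Model.** Participant $i$ writes down a nonempty binary word of prescribed length. The word is any measurable function of $x_i$, for instance a single vote or an encoded confidence. The words are concatenated into a row of $N$ letters. A fixed finite sequence of the following operations is then performed:

- replace an entry by two adjacent copies of it;
- delete an entry;
- replace two adjacent entries by their AND or by their OR.

The last remaining entry is the answer $f$.

**Motivation.** Copying lets a verdict reach several committees, and adjacency prevents crossings. Committees of three are included. From $(x,y,z)$ we obtain $(x,y',z)$ with $y'=(x\vee y)\wedge(y\vee z)$, and then the majority $(x\wedge y')\vee(y'\wedge z)$. Every other nonconstant monotone rule of three votes is $y'$, its dual, or a formula that reads its variables once and in order.

Thus every tree of two- or three-person votes is covered, once the participants are suitably seated. Coin flips and random hierarchies are mixtures of fixed schemes, so they obey the same bound on the slope.

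Every planar AND/OR circuit with its inputs and output on the outer face is also covered. To see this, discard the unused gates and join a new source to all inputs. The resulting planar $st$-graph has an upward planar drawing (Di Battista and Tamassia, 1988), and its horizontal sections are the successive rows.

**Results.** The bound has the general form proposed by Migdał et al. (2012), a multiplier times a mean.

**Theorem.** *There are absolute constants $d$ and $p>2$ such that, with $\alpha=1/p<1/2$, every Non-crossing Committees scheme satisfies*
$$s_{group}\le d\times n^{\alpha}\times\left(\frac{s_1^p+\dots+s_n^p}{n}\right)^{1/p}.\tag{2}$$
*Moreover, for $q=p/(p-1)<2$, the sum $\sum_i|u_i|^q$ is bounded by an absolute constant.*

The constants depend neither on the number of committees nor on the lengths of the words.

### 3.2. Yielding Blocks

**Model.** Regard the $N$ initial letters as the colours of $N$ seats. A *stretch* is a nonempty interval of seats. A *block* is a maximal monochrome stretch, and a *wall* is a boundary between two blocks.

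Fix a list of all pairs $(J,a)$, where $J$ is a stretch other than the whole row and $a\in\{0,1\}$. We require that $(J',a)$ precede $(J,a)$ whenever $J'\subsetneq J$. At time $t$ we read the $t$-th item $(J_t,a_t)$. If $J_t$ is a block of colour $a_t$, we recolour it. Let $\xi_t$ be the resulting colouring. Then
$$\text{no block of }\xi_t\text{, paired with its colour, is among the first }t\text{ items.}\tag{3}$$
This follows by induction, since a newly merged block contains an old block of the same colour. Hence the row ends up monochrome, and its colour is the answer.

**Motivation.** A faction gives way to the neighbours who disagree with it, and the list decides which faction does so first. Walls never move in this model. They only disappear.

**Results.**

**Lemma 1.** *The two models compute the same functions of the initial letters.*

*Proof.* Take a committee scheme. We may assume that each step duplicates an entry, inserts the AND or OR of two adjacent entries between them, or deletes an entry. Number the gaps of a row of length $\ell$ by $0,\dots,\ell$.

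We build a list step by step, together with nondecreasing maps $\varphi_0,\varphi_1$ from the initial gaps to the current gaps. Both maps send ends to ends, and $\varphi_a$ tracks walls with colour $a$ on their right. The *image* of a pair $((i,j],a)$ is the set of entries $(\varphi_a(i),\varphi_{1-a}(j)]$. We maintain two properties:

1. Every unlisted pair has a nonempty image.
2. After the partial list is run, the images of the blocks of seats are exactly the blocks of the current row, with the same colours.

Initially the list is empty and both maps are the identity.

Suppose that a new entry is put after entry $e$. Gaps below $e$ keep their numbers, and gaps above $e$ move up by one. For a duplication, send gap $e$ to $e+1$. For an AND, send it to $e+1$ in $\varphi_1$ and to $e$ in $\varphi_0$. For an OR, do the opposite. This is exactly how the walls of the row move, and every image retains its old entries. Both properties persist.

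Suppose that entry $e$ is deleted. Identify its two gaps. Append to the list, shortest first, all unlisted pairs whose image was exactly $\{e\}$. The order requirement holds, since an unlisted substretch of the same colour also had image $\{e\}$. Property 1 persists. The new items recolour only the block with image $\{e\}$, if there is one, because the merged block has a larger image. This reproduces the deletion, so property 2 persists.

At the end there is one entry, and hence one block of seats. Complete the list in order of length.

Conversely, consider an item $(J,1)$, and let $y_1,\dots,y_L$ be the colours of $J$ and its two neighbours. Replace this segment $L-1$ times by the ANDs of adjacent entries, each time leaving copies of its two end entries outside it. Then apply $L-1$ rounds of ORs of adjacent entries to the resulting $2L-1$ entries. Position $i$ now holds
$$(y_1\wedge\dots\wedge y_i)\vee(y_i\wedge\dots\wedge y_L).$$
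This removes exactly the 1-blocks inside $J$, and by (3) the only possible one is $J$ itself. If $J$ touches an end of the row, take running ANDs starting from its single neighbour instead. Items $(J,0)$ are dual. ∎

## 4. Aggregation of information along the row

Fix a list. Throughout, "letters" are the initial colours. Each statement also holds with left and right exchanged.

### 4.1. What a stretch remembers

Let $K$ be a stretch other than the whole row. We define its *core* $C_t$, a coloured interval computed from the letters on $K$ alone. A *run* is a maximal monochrome part of the core. An end of the core is *open* unless it is an end of the row.

Start with $C_0=K$. If $J_t$ is not a run of colour $a_t$, do nothing. If it is, remove it from the core when it reaches an open end, and recolour it otherwise. The *margin* on an open side consists of the seats removed on that side, together with the seat adjacent to $K$.

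**Lemma 2.** *The following hold whatever the letters outside $K$ are.*

*(a) The colouring $\xi_t$ agrees with the core on $C_t$. A block recoloured at time $t$ is either a run of $C_{t-1}$ or disjoint from $C_{t-1}$.*

*(b) While the core is nonempty, each margin is monochrome in $\xi_t$.*

*(c) For each seat $j$ and time $t$, the restriction of $\xi_t$ to $[1,j]$ is determined by the letters on $[1,j)$ and the colour $\xi_t(j)$.*

*Proof.* We use induction on $t$. As in (3), no run of $C_{t-1}$ is among the first $t-1$ items. If a recoloured block $J_t$ meets the core, it meets it in a run of colour $a_t$. A proper substretch of $J_t$ would have been listed earlier, so this run is all of $J_t$. Conversely, a run that reaches no open end is a true block. This proves (a).

A monochrome stretch stays monochrome, so (b) needs checking only when a run other than the last one is removed. If the adjacent margin has the same colour, the run is not a block and simply joins the margin. Otherwise the run is a block and takes the margin's colour.

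For (c), the case $j=1$ is trivial, so take $K=[1,j)$. While the core is nonempty, use (a) and (b). The argument for (b) now applies to the last run too, since it begins at seat 1. After its removal, $[1,j]$ is monochrome forever. ∎

Thus the left part of the row retains nothing of its exchanges with the right part except one current colour.

### 4.2. Buffers

A stretch $J$ is *spent* at time $t$ if it is a single seat, or if $(J,0)$ or $(J,1)$ is among the first $t$ items. Substretches of spent stretches are spent. A spent stretch has at most two walls of $\xi_t$ between its seats. Indeed, three walls would enclose a block of each colour, contrary to (3).

A stretch is a *buffer* at time $t$ if it cannot be partitioned into three or fewer spent stretches. A stretch that is not a buffer therefore has at most eight walls between its seats.

**Lemma 3.** *Let $Z$ be a buffer at time $t$, and fix its letters. The words to the left of $Z$ fall into at most two classes with the following property. Changing the left word within its class never changes $\xi_t$ to the right of $Z$, whatever the letters there are.*

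*Proof.* Write $Z=[j,j']$. It has at least four seats, so we can follow the core of $(j,j')$.

While this core is nonempty, the colouring from seat 1 to the right end of the core does not depend on the letters to the right of $Z$. This follows by induction from Lemma 2(a). The only test affecting this range that looks further right concerns the rightmost run, and that run then leaves the core. The mirror statement also holds.

We claim that at least one of the following is true:

1. $\xi_t(j)$ does not depend on the letters to the right of $Z$;
2. $\xi_t(j')$ does not depend on the letters to the left of $Z$.

If $C_t$ is nonempty, both are true. Otherwise, let the last run be removed at time $t'\le t$. This run is spent, and it partitions $Z$ together with the two margins at time $t'-1$. So one of these margins is not spent at time $t$. It is monochrome, and recolouring a block that contains it would make it spent. It therefore keeps its colour from time $t'-1$ to time $t$. This proves the claim.

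In case 1, classify left words by the value of $\xi_t(j)$. In case 2, use a single class. Now apply the mirror image of Lemma 2(c), at $j$ or at $j'$ respectively. ∎

The *residual* of a word $X$ on a stretch $I$ is the function $(y,y')\mapsto f(y,X,y')$. Here $y$ and $y'$ range over all binary words on the seats to the left and right of $I$.

Suppose that, at time $t$, each end of $I$ is either an end of the row or occupied by a buffer contained in $I$. Let $D\subset I$ be a stretch disjoint from these buffers. Choose representatives of the classes in Lemma 3, depending only on the letters in the buffers. Surrounding $X$ by these representatives gives at most four *test colourings* $\xi_t$. There are at most two if $I$ begins at seat 1.

**Lemma 4.** *Let $X$ and $X'$ agree outside $D$. Suppose that each test makes $D$ monochrome, with the same colour for $X$ as for $X'$. Then $X$ and $X'$ have the same residual.*

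*Proof.* By Lemma 3, any surrounding words $(y,y')$ colour $D$ as their representatives do. So $(y,X,y')$ and $(y,X',y')$ give the same $\xi_t$ on $D$. By Lemma 2(c), applied at the two ends of $D$, they give the same $\xi_t$ everywhere. Their answers coincide. ∎

### 4.3. Three types of stretches

Let $\delta>0$ and a positive integer $m_0$ be constants, to be fixed in Section 4.4. Put $w=9m_0$. Choose integers $m_1,\dots,m_{17}\ge m_0$ such that
$$3w+m_1+\dots+m_{r-1}\le\delta m_r\qquad(1\le r\le17),\tag{4}$$
and set $k=3(3w+m_1+\dots+m_{17})$.

Consider a stretch $I$ divided into $k$ consecutive *cells*, each consisting of one or more whole words. Its thirds consist of $k/3$ cells each.

**Lemma 5.** *At some time one of the following holds.*

- ***Type M.** Both outer thirds are buffers, and some $w$ consecutive cells of the middle third form a spent stretch.*
- ***Type L.** The left third is not a buffer, and the next $3w$ cells form a buffer.*
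- ***Type R.** The mirror image of type L.*

*Proof.* Both outer thirds are buffers at time 0, and neither is at the end. Let $t$ be the first time that one of them, say the left, is not a buffer. The only stretch that can become spent at time $t$ is $J_t$, so $J_t$ lies in the left third.

Suppose type M fails at time $t-1$. Then no $w$ consecutive middle cells are spent at time $t-1$, nor at time $t$. Three spent stretches can thus partition at most $3(w-1)+2$ consecutive middle cells. So type L holds at time $t$. ∎

We assign one valid type to $I$. It depends only on the list and the cells, not on the letters. Type M resembles the Shallow hierarchy, in which merging proceeds everywhere at once. Types L and R resemble the Deep hierarchy, in which it advances from one side.

### 4.4. The loss at one scale

Fix $c$ and weights $\theta_i\in\{-1,0,1\}$. For a stretch $I$ of whole words, let $G_I=\sum_{i\in I}\theta_i\nu_i$, where the sum is over its participants. We use three σ-fields:

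- $\mathcal A^M_I$ is generated by the residual of the word on $I$;
- $\mathcal A^L_I$ is generated by the letters before $I$ and the residual of the word running from seat 1 to the end of $I$;
- $\mathcal A^R_I$ is the mirror image of $\mathcal A^L_I$.

For $\tau\in\{M,L,R\}$, define the *score* $S^\tau_I=\mathbb E[G_I\mid\mathcal A^\tau_I]$. By symmetry we discuss only $\tau=M$ and $\tau=L$, and we drop the superscript.

If $J\subset I$, then $\mathcal A_I$ is contained in the σ-field generated by $\mathcal A_J$ and the letters outside $J$. By independence, the conditional expectation of $G_J$ given this larger σ-field is still $S_J$. So for any partition of $I$ into consecutive stretches $I_l$ of whole words,
$$S_I=\mathbb E\Big[\sum_l S_{I_l}\,\Big|\,\mathcal A_I\Big].\tag{5}$$
The $S_{I_l}$ are martingale differences as the letters are revealed from left to right. For $\tau=M$, each depends only on the letters of its own stretch.

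Call $S_I$ *$v$-bounded* if, given any letters before $I$ of positive probability,
$$\mathbb E S_I^2\le v,\qquad \mathbb E S_I^4\le8v^2.$$
For $\tau=R$ we condition on the letters after $I$ instead.

**Lemma 6.** *There are absolute constants $\delta$, $m_0$ and $\varepsilon\in(0,1/5]$ with the following property. If the $\tau$-scores of all $k$ cells of $I$ are $v$-bounded, then $S^\tau_I$ is $kv$-bounded. If $I$ also has type $\tau$, then $S^\tau_I$ is $(1-\varepsilon)kv$-bounded.*

*Proof.* Assume $v>0$, and condition throughout on the letters before $I$. Equation (5) and Jensen's inequality give $\mathbb ES_I^2\le kv$. Together with (A.1) of Appendix A, they give
$$\mathbb ES_I^4\le5k^2v^2\le8(1-\varepsilon)^2k^2v^2.$$
It remains to improve the second moment when $I$ has type $\tau$. We work at the time given by Lemma 5.

*Step 1: a stretch that is often erased.* For type M, put $I'=I$. Divide the $w$ spent cells into nine candidates of $m_0$ cells each. The test colourings of $I$ have at most eight walls in total in the spent stretch. So some candidate is monochrome in all of them.

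For type L, let $I'$ be the left third together with the buffer that follows it. Starting at the right end of the left third and moving left, take 17 consecutive candidates of $m_1,\dots,m_{17}$ cells. Use the test colourings of the stretch from seat 1 to the end of $I'$. They have at most 16 walls in total in the left third. Again some candidate is monochrome in all of them.

In both cases there is a fixed candidate $D$, of $m\ge m_0$ cells, for which this event has probability at least $1/17$. On this event, Lemma 4 shows that the residual is determined by the letters outside $D$ and at most four bits. Hence there are functions $F_1,\dots,F_{16}$ of the letters outside $D$ such that
$$\Pr\big(S_{I'}\in\{F_1,\dots,F_{16}\}\big)\ge1/17.\tag{6}$$

*Step 2: consequences of a small loss.* Write $S_l$ for the cell scores. Let $Y$ and $Y_D$ be their sums over $I'$ and over $D$. Apply (5) to $I'$, and then to the partition of $I$ into $I'$ and the remaining cells. Orthogonality gives
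$$\mathbb ES_I^2\le\sum_{l=1}^k\mathbb ES_l^2-\mathbb E(Y-S_{I'})^2.$$
Suppose that $\mathbb ES_I^2>(1-\varepsilon)kv$. Since each $\mathbb ES_l^2\le v$, it follows that
$$\mathbb E(Y-S_{I'})^2\le\varepsilon kv,\qquad 1-\frac{\mathbb EY_D^2}{mv}\le\varepsilon k.\tag{7}$$

Decompose $Y=Y_D+Y^{out}+Y^+$. For type M, set $Y^+=0$. For type L, let $Y^+$ be the sum over the cells of $I'$ after $D$. In both cases $Y^{out}$ depends only on letters outside $D$. By (4), $\mathbb E(Y^+)^2\le\delta mv$.

*Step 3: a contradiction.* Put $T=Y_D/\sqrt{mv}$ and $\zeta_j=(F_j-Y^{out})/\sqrt{mv}$. When $S_{I'}=F_j$, we have
$$T-\zeta_j=\frac{Y-S_{I'}-Y^+}{\sqrt{mv}}.$$
The right side has second moment at most $2(\varepsilon k+\delta)$. With $\eta=1/1000$, equation (6) and Chebyshev's inequality give
$$\frac1{17}\le\sum_{j=1}^{16}\Pr(|T-\zeta_j|\le\eta)+\frac{2(\varepsilon k+\delta)}{\eta^2}.$$

The summands of $Y_D$ do not depend on the letters after $D$. Conditioning on all letters outside $D$ therefore preserves their martingale property and their moment bounds. Estimate (A.2) and equation (7) now give
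$$\frac1{17}\le32\eta+16C_\eta\big(\varepsilon k+m_0^{-1/2}\big)+\frac{2(\varepsilon k+\delta)}{\eta^2}.$$
Note that $32\eta<1/17$. Choose $\delta$ small and $m_0$ large, which fixes $k$, and then choose $\varepsilon$ small. The inequality becomes false. ∎

### 4.5. Adding up the scales

*Proof of the theorem.* Fix $c$, and let $B$ be any set of $k^r$ participants. Divide the row recursively into $k$ cells, so that a stretch of height $h$ contains exactly $k^h$ members of $B$. Each stretch of positive height receives a type from Lemma 5.

A member of $B$ lies in $r$ such stretches, and at least $r/3$ of them have the same type. Partition $B$ into $B_M$, $B_L$ and $B_R$ accordingly. Fix $\tau$. Set $\theta_i=\operatorname{sign}(u_i)$ on $B_\tau$ and $\theta_i=0$ elsewhere.

We make the following claim. Let $I$ have height $h$, and let every member of $B_\tau\cap I$ lie in at least $j\ge0$ stretches of type $\tau$ contained in $I$, counting $I$ itself. Then $S_I^\tau$ is $k^h(1-\varepsilon)^j$-bounded.

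For $h=0$, either $G_I=0$, or $j=0$ and $G_I$ is standard normal. The claim then follows from Jensen's inequality. For the inductive step, if $I$ has type $\tau$ and $j\ge1$, apply the hypothesis to the cells with $j-1$ and use the second part of Lemma 6. Otherwise apply it with $j$ and use the first part.

For the whole row, $\mathcal A^\tau$ is generated by $f$. Hence
$$\sum_{i\in B_\tau}|u_i|=\mathbb E[fG]=\mathbb E[fS^\tau]\le k^{r/2}(1-\varepsilon)^{r/6}.$$
Summing over $\tau$ gives
$$\sum_{i\in B}|u_i|\le3|B|^{1/2-\kappa},\qquad\kappa=\frac{-\log(1-\varepsilon)}{6\log k}>0.$$

Given $j\le n$, take $k^r\le j<k^{r+1}$, and let $B$ index the $k^r$ largest values of $|u_i|$. The $j$-th largest value is then at most $3(j/k)^{-1/2-\kappa}$. Fix $q\in(1,2)$ with $q(1/2+\kappa)>1$. Then $\sum|u_i|^q$ is bounded by an absolute constant. Hölder's inequality in (1) gives (2). ∎

## 5. Discussion and comparison of schemes

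Table 1 compares the exponents for equally skilled participants.

| Scheme | Exponent of $n$ | Source |
|---|---|---|
| Deep hierarchy of trios | $0$ | Migdał et al. (2012) |
| Random hierarchy of trios | $0.25$ | Migdał et al. (2012) |
| Best AND/OR tree | $0.306$ | Valiant (1984), Boppana (1989) |
| Shallow hierarchy of trios | $0.369$ | Migdał et al. (2012) |
| Any Non-crossing Committees scheme | $\le\alpha<1/2$ | Theorem |
| Simultaneous vote | $1/2$ | Migdał et al. (2012) |

*Table 1. Growth of the group slope.*

The loss also shows in the error rate. Migdał et al. measure errors by
$$W=\int_{-\infty}^0P(c)\,dc+\int_0^\infty[1-P(c)]\,dc.$$
Since $|P'|\le s_{group}$, we have $W\ge[P(0)^2+(1-P(0))^2]/(2s_{group})\ge1/(4s_{group})$. For equal skills, $W$ is therefore at least of order $n^{-\alpha}$.

The theorem has consequences for voting with single independent fair votes. Let $\mathrm{Inf}_i$ be the probability that changing vote $i$ changes the answer.

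**Corollary.** *For Non-crossing Committees on $n$ independent fair votes:*

*(a) The total influence $\sum_i\mathrm{Inf}_i$ is $O(n^\alpha)$.*

*(b) For odd $n$, the answer agrees with the majority with probability at most $\frac12+O(n^{-(1-2\alpha)/4})$.*

*(c) Every sequence of schemes with $\max_i\mathrm{Inf}_i\to0$ is noise sensitive. That is, if each vote is redrawn with a fixed positive probability, the covariance of the two answers tends to zero.*

*Proof.* Take unbiased participants at $c=0$. By monotonicity, $u_i=\mathrm{Inf}_i/\sqrt{2\pi}$. The theorem and Hölder's inequality give (a).

For (b), let $V$ be the number of ones minus the number of zeros, and put $\mu(j)=\mathbb E[2f-1\mid V=j]$. By monotonicity, $\mu$ is nondecreasing. For $A\ge1$, splitting the following sum at $j=A$ gives
$$\mathbb E[(2f-1)\operatorname{sign}V]=\sum_{j>0}\Pr(V=j)\,[\mu(j)-\mu(-j)]\le\Pr(|V|\le A)+\frac{\mathbb E[(2f-1)V]}{A}.$$
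The first term is $O(A/\sqrt n)$, and the last numerator equals $\sum\mathrm{Inf}_i$. Take $A=n^{(1+2\alpha)/4}$.

For (c), we have $\sum\mathrm{Inf}_i^2\le(\max_i\mathrm{Inf}_i)^{2-q}\sum\mathrm{Inf}_i^q\to0$. Benjamini et al. (1999) proved that $\sum\mathrm{Inf}_i^2\to0$ implies noise sensitivity. ∎

Neither the ban on crossings nor monotonicity can be dropped. One crossing turns $(x,y)$ into $(x\wedge y,x\vee y)$, so with crossings the votes can be sorted and the majority read off. With nonmonotone pairs, a crossing is simulated by the standard construction $(x,y)\to(x,x\oplus y,y)\to(y,x)$. Either change restores the slope of order $\sqrt n$.

The gap $1/2-\alpha$ given by our proof is very small, and we do not determine the best exponent. The Shallow hierarchy shows that it is at least $\log_3(3/2)$. It is probably larger. Listing the stretches by length gives the coarsening process in which the shortest block always yields. Assuming a scaling limit, Bray and Derrida (1995) found that a small initial bias in this process grows as the block length to the power $0.3994$. We neither prove nor use that prediction.

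## 6. Conclusion

Voting in small groups loses a power of the group size even when the groups overlap and meet without limit, as long as they sit in a row and their messages do not cross. No choice of seating, monotone rules or encoding of confidence gives a large group of equally skilled observers a fixed fraction of the slope of a simultaneous vote.

The result concerns committees of at most three, participants who all enter in one row, and plans chosen independently of the percepts. It remains open whether a power is also lost with larger committees of bounded size, or with participants placed anywhere in the plane. It is also open whether letting the shortest block yield gives the best exponent.

## Appendix A. Two martingale estimates

Let $S_1,S_2,\dots$ be martingale differences for a filtration $(\mathcal F_l)$, with
$$\mathbb E[S_l^2\mid\mathcal F_{l-1}]\le v,\qquad\mathbb E[S_l^4\mid\mathcal F_{l-1}]\le8v^2.$$
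Write $Y_l=S_1+\dots+S_l$.

**Fourth moment.** Expand $(Y_{l-1}+S_l)^4$ and use $4|y||s|^3\le2y^2s^2+2s^4$. This gives
$$\mathbb EY_l^4\le\mathbb EY_{l-1}^4+8\mathbb E[Y_{l-1}^2S_l^2]+3\mathbb ES_l^4\le\mathbb EY_{l-1}^4+8(l-1)v^2+24v^2.$$
For $k\ge20$, summation yields
$$\mathbb EY_k^4\le(4k^2+20k)v^2\le5k^2v^2.\tag{A.1}$$

**Small intervals.** Let $T=Y_m/\sqrt{mv}$, and let $\zeta$ be $\mathcal F_0$-measurable. For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that
$$\Pr(|T-\zeta|\le\eta)\le2\eta+C_\eta\big(1-\mathbb ET^2+m^{-1/2}\big).\tag{A.2}$$

We use Lindeberg's method. Take a smooth function $\psi$ with $\mathbf 1_{[-\eta,\eta]}\le\psi\le\mathbf 1_{[-2\eta,2\eta]}$. In $\mathbb E\psi(T-\zeta)$, replace the summands of $T$, from last to first, by independent centred normal variables of variance $1/m$.

At the $l$-th replacement, expand $\psi$ to second order. The first-order terms have mean zero. The conditional variance of $S_l/\sqrt{mv}$ never exceeds $1/m$, so the second-order terms differ by at most
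$$\tfrac12\|\psi''\|_\infty\Big(\frac1m-\frac{\mathbb ES_l^2}{mv}\Big).$$
By the fourth-moment bound, the remainders contribute at most $2\|\psi'''\|_\infty m^{-3/2}$. After all replacements $T$ is a standard normal variable independent of $\zeta$, so the expectation is at most $4\eta/\sqrt{2\pi}\le2\eta$. Summing the errors proves (A.2).
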